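# Minimax Estimation of Shapley Effects without Sparsity under Unknown, Spectrally Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects divide the variance of a regression function among its inputs and keep their meaning when the inputs are dependent. This article finds their minimax estimation rate when the input distribution is unknown and the function is bounded but may involve all $p$ inputs in interactions of any order. The inputs must be categorical, or admit binning at polynomial resolution with negligible loss, and the binned inputs must be spectrally independent with constant $\kappa$. For integer $\kappa$, large $p$, and sample sizes $p\le n\le e^{\sqrt p}$, the minimax error in the maximum norm has order $(\log p/\log n)^{1/\kappa}$. Forests refitted on random subsets of the inputs attain it in polynomial time. Over the same class, neither the function nor a total-effect Sobol' index can be estimated consistently. Under an additional mean-dimension bound $\nu\ge1$, the minimax $\ell_1$ error has order $\min\{1,\nu(\log p/\log n)^{1/\kappa}\}$. The $\ell_1$ estimator computes the total effect of any one group in polynomial time, but takes exponential time to assemble the whole vector.

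## 1 Introduction

Global sensitivity analysis asks how much of the variability of a function is due to each input. Sobol' indices answer this question for independent inputs. Shapley effects (A. Owen, 2014; Song et al., 2016) also answer it for dependent inputs, since they are always nonnegative and add up to the variance. Their definition involves the conditional mean of the response given every subset of the inputs. With observational data, all $2^p$ of these conditional means are unknown.

For fixed $p$, Shapley effects can be estimated by nearest neighbors (Broto et al., 2020), by refitting a regression on sampled subsets (Williamson and Feng, 2020), or by projecting a random forest (Bénard et al., 2022). For growing $p$, Broto et al. (2022) treat linear Gaussian models with block-diagonal covariance. Karakulev and Singh (2027) obtain minimax rates for binary rules in a finite or VC class when the input distribution is known. They also show that the worst-case error need not vanish when that distribution is unknown and unrestricted.

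Horiguchi and Pratola (2023) fit Bayesian Additive Regression Trees (BART) and compute the Shapley effects of the posterior draws. For a known input distribution and a sparse function, these contract at the rate at which BART learns the function. Their work leaves two questions. The first, which they pose, is how to proceed when the input distribution must also be learned. The second comes from their experiment with 250 active inputs out of 500, where the estimates look accurate although the contraction rate is uninformative. Must the function be learned at all in order to learn its Shapley effects?

This article answers both questions for bounded functions of inputs that can be binned and are spectrally independent. The latter condition bounds the largest eigenvalue of conditional correlation matrices by a constant $\kappa$, and it covers well-conditioned Gaussian copulas and high-temperature Ising models. For integer $\kappa$, a small fixed error $\epsilon$, and large $p$, the sample size needed to estimate every effect to within $\epsilon$ is $p^{\Theta(\epsilon^{-\kappa})}$. The function itself cannot be learned even from $e^{\sqrt p}$ observations. Knowing the input distribution does not improve the worst-case rate. To my knowledge, these are the first matching upper and lower bounds for Shapley effects under spectral independence.

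The proof shows that the conditional mean given a random subset of the inputs is close to a sum of low-order interactions, even when the function is not. It uses two earlier ideas. One is the comparison of up and down walks of Kaufman and Oppenheim (2020) and Alev and Lau (2020). The other is the monotonicity of a Rayleigh quotient under added noise, due to Klartag and Putterman (2023) for Gaussian noise.

The closest precedent is Chandrasekaran et al. (2026). Under a Poincaré condition on the Boolean cube, they show that functions orthogonal to low-degree polynomials decay under random erasure, and they deduce that noise-stable functions are learnable. Baliga (2026) uses the Gaussian form of this decay to approximate scores of noisy distributions. The new steps here are a second-order regularity bound for conditional means (Lemma 3), the resulting approximation bound (Theorem 2), and a finite-difference argument that controls all groups of inputs at once (Lemma 4).

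Section 2 recalls the required definitions. Section 3 states the rates and describes the estimators. Section 4 checks the assumptions in examples, and Section 5 lists what remains open. Proofs are in the Supplementary Material.

## 2 Review

The data are $n$ independent observations from the random-design model
$$Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad \mathbf X_i\sim\pi,\qquad \varepsilon_i\sim N(0,\sigma_0^2),$$
where $\pi$ is a distribution on $[0,1]^p$, the noise is independent of the inputs, and $\sigma_0\ge0$. Write $[p]=\{1,\dots,p\}$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product.

### 2.1 Forests

Cut $[0,1]$ into $b$ equal bins, and let $Z_v$ be the bin containing $X_v$. For $P\subseteq[p]$, let $\mathcal F_k(P)$ be the linear span of all functions of $\mathbf Z_Q$ with $Q\subseteq P$ and $|Q|\le k$. Its elements are sums of regression trees, each splitting on at most $k$ of the inputs in $P$. Its dimension is at most $(1+pb)^k$.

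### 2.2 Sobol' indices

For independent inputs, $f_0$ is an orthogonal sum of ANOVA components indexed by $Q\subseteq[p]$, with variances $V_Q$. The total-effect index of input $j$ is $T_j=\sum_{Q\ni j}V_Q$. The sum $\sum_jT_j=\sum_Q|Q|V_Q$, divided by the variance of $f_0$, is the mean dimension (Liu and Owen, 2006).

### 2.3 Shapley effects

For any $\pi$, define the cost $c_P=\operatorname{Var}[\mathbb E\{f_0(\mathbf X)\mid\mathbf X_P\}]$. The $j$th Shapley effect is
$$S_j=\sum_{P\subseteq[p]\setminus j}\frac{|P|!\,(p-|P|-1)!}{p!}(c_{P\cup j}-c_P)=\int_0^1\mathbb E_t(c_{P\cup j}-c_{P\setminus j})\,dt. \tag{1}$$
Under $\mathbb E_t$, the set $P$ contains each index independently with probability $t$ (G. Owen, 1972). For a group $G\subseteq[p]$, write $S(G)=\sum_{j\in G}S_j$. All indices are unnormalized.

### 2.4 Spectral independence

The following is a variance form of the condition of Anari et al. (2020).

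**Definition.** Let $\kappa\ge1$. A finite-valued random vector $\mathbf Z$ is *$\kappa$-spectrally independent* if
$$\operatorname{Var}\Big\{\sum_{v\notin P}g_v(Z_v)\,\Big|\,\mathbf Z_P=\mathbf z_P\Big\}\le\kappa\sum_{v\notin P}\operatorname{Var}\{g_v(Z_v)\mid\mathbf Z_P=\mathbf z_P\} \tag{2}$$
for every $P$, every $\mathbf z_P$ of positive probability, and all functions $g_v$.

Every distribution satisfies (2) with $\kappa=p$. The case $\kappa=1$ is independence. Indeed, applying (2) to $g_v\pm g_w$ then shows that any two coordinates are independent given any set of others, and mutual independence follows by induction.

## 3 Main results and computation of Shapley effects

### 3.1 Minimax rates

Fix $A\ge1$ and an even number of bins $b\le p^A$. Let $\mathcal M$ be the class of pairs $(f_0,\pi)$ satisfying the following.

- **(A1)** $\|f_0\|_\infty\le1$.
- **(A2)** The binned input $\mathbf Z$ is $\kappa$-spectrally independent.
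- **(A3)** $\|\mathbb E\{f_0(\mathbf X)\mid\mathbf X_P\}-\mathbb E\{f_0(\mathbf X)\mid\mathbf Z_P\}\|^2\le p^{-2}$ for every $P$.

Let $\mathcal M_\nu$ be the subclass that also satisfies a mean-dimension bound.

- **(A4)** For every $u\in[0,1]$, if $P$ omits each index independently with probability $u$, then $\mathbb E\operatorname{Var}\{f_0(\mathbf X)\mid\mathbf X_P\}\le\nu u$.

**Theorem 1.** *Fix an integer $\kappa\ge1$. Let $p\ge p_0(\kappa)$, $p\le n\le e^{\sqrt p}$, and $\nu\ge1$. Put $\epsilon_n=(\log p/\log n)^{1/\kappa}$. With constants depending only on $\kappa$, $A$, and $\sigma_0$,*

*(a)* $\displaystyle\inf_{\hat S}\sup_{\mathcal M}\mathbb E\max_j|\hat S_j-S_j|\asymp\epsilon_n$;

*(b)* $\displaystyle\inf_{\hat S}\sup_{\mathcal M_\nu}\mathbb E\sum_j|\hat S_j-S_j|\asymp\min\{1,\nu\epsilon_n\}$;

*(c) over the members of $\mathcal M$ with $\pi$ uniform, the minimax errors for $T_1$ and for $f_0$ in $L^2(\pi)$ are bounded away from zero.*

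*The upper bounds hold for every real $\kappa\ge1$. The lower bounds hold even if $\pi$ is known. The rate in (a) is attained in $O(pn^{3/2})$ arithmetic operations, without knowledge of $\kappa$.*

In this range of sample sizes, the error in (a) tends to zero exactly when $\log n/\log p\to\infty$. Part (b) matters when the variance is spread over many inputs, so that each effect is small. Since (A4) always holds with $\nu=p$, part (b) also shows that $\ell_1$ consistency over all of $\mathcal M$ is impossible.

### 3.2 Approximation result

For a square-integrable random variable $F$, put
$$M_P=\mathbb E(F\mid\mathbf Z_P),\qquad R(P)=\|F-M_P\|^2,\qquad e_k(P)=\min_{q\in\mathcal F_k(P)}\|M_P-q\|^2 .$$
For $\mathbf t\in[0,1]^p$, let $R(\mathbf t)$ and $e_k(\mathbf t)$ be the averages when $P$ contains each $v$ independently with probability $t_v$.

**Theorem 2.** *Let $\mathbf Z$ be finite-valued and $\kappa$-spectrally independent. For every square-integrable $F$, integer $k\ge0$, $\mathbf a\in[0,1]^p$, and $t\in[0,1)$,*
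$$e_k(t\mathbf a)\le\frac{8\kappa^2}{(k+1)^2}\,\sup_{0\le s\le t}\frac{R(s\mathbf a)}{(1-s)^{2\kappa}} .$$

Since $R\le\operatorname{Var}F$, this gives a bound free of $p$, of $b$, and of the smallest bin probability.

### 3.3 Cost calculation

Set
$$k=\Big\lfloor\frac{\log n}{4\log(1+pb)}\Big\rfloor .$$
If $k=0$, estimate all effects by zero. Otherwise form $\lfloor\sqrt n\rfloor$ disjoint batches of $\lfloor\sqrt n\rfloor$ observations. Given a distribution $\mu$ on subsets of $[p]$, do the following independently in each batch.

1. Draw $P$ from $\mu$.
2. Fit $Y$ by least squares over $\mathcal F_k(P)$, using all observations in the batch but the last. Truncate the fit to $[-1,1]$ and call it $\hat m$.
3. Evaluate the score $2Y\hat m(\mathbf Z)-\hat m(\mathbf Z)^2$ at the last observation.

Let $\hat c(\mu)$ be the average score. It estimates the average cost under $\mu$, up to an additive constant that cancels below. Each fit has at most $\sqrt n$ rows and $n^{1/4}$ columns, so $\hat c(\mu)$ takes $O(n^{3/2})$ operations.

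### 3.4 Sum over subsets

Draw $t$ uniformly from $[0,1]$, and include each index in $P$ independently with probability $t$. Let $\mu_j^+$ and $\mu_j^-$ be the laws of $P\cup j$ and $P\setminus j$. The estimator for part (a) is
$$\hat S_j=\hat c(\mu_j^+)-\hat c(\mu_j^-). \tag{3}$$
Randomizing $t$ is necessary. The fixed probability $1/2$ described in Section 3.3 of Horiguchi and Pratola (2023) weights all subsets equally and gives the Banzhaf value.

Summing the error bounds for (3) over a group would lose a factor $|G|$. Part (b) therefore adds many inputs of $G$ at once. Let $\mu^G_{x,y}$ be the law of a set that independently *omits* each index in $G$ with probability $x$ and each other index with probability $y$. With $u_i=(i/k)^{1/\kappa}$, put
$$\hat S(G)=\sum_{i=2}^k\big\{\hat c(\mu^G_{u_{i-1},u_i})-\hat c(\mu^G_{u_i,u_i})\big\}. \tag{4}$$
One such total takes $O(kn^{3/2})$ operations. The vector estimator $\tilde S$ minimizes $\max_G|\sum_{j\in G}s_j-\hat S(G)|$ over $s\ge0$ with $\sum_js_j\le1$. This linear program has exponentially many constraints. The construction uses $\kappa$ but not $\nu$.

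## 4 Examples

### 4.1 Input distributions

**Proposition 1.** *Assumption (A2) holds for every $b$ in each of the following cases.*

1. *The inputs form independent blocks of size at most $\kappa$.*
2. *$\pi$ is a Gaussian copula whose correlation matrix has condition number at most $\kappa$.*
3. *The inputs are $\{0,1\}$-valued and, recoded as signs, have law proportional to $\exp(x^\top Jx/2+h^\top x)$, where $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-1/\kappa$.*

The blocks need not be known, and the matrices need not be sparse.

### 4.2 Resolution and mean dimension

Assumption (A3) is automatic for categorical inputs whose levels lie in different bins. For continuous inputs there is a sufficient condition.

**Proposition 2.** *Assume (A1), and let $\pi$ have a density with histogram $\bar\pi$ on the $b^p$ cells. If $\|\pi-\bar\pi\|_1$ and $\mathbb E|f_0-\mathbb E(f_0\mid\mathbf Z)|$ are both at most $p^{-2}/6$, then (A3) holds.*

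Thus a polynomial $b$ suffices when $f_0$ and the log-density are Hölder with a fixed exponent and constants polynomial in $p$. For large $p$, the same is true of such an $f_0$ under a well-conditioned Gaussian copula. Its log-density has a polynomial Lipschitz constant on $[p^{-4},1-p^{-4}]^p$, and the complement has probability at most $2p^{-3}$.

Under (A1), a function of $d$ inputs satisfies (A4) with $\nu=d$ for every $\pi$, because an active input is omitted with probability at most $du$. For independent inputs, the left side of (A4) equals $\sum_QV_Q\{1-(1-u)^{|Q|}\}$, so the best constant is $\sum_jT_j$. In particular, $\nu=2$ then covers all functions bounded by one with only pairwise interactions, however many inputs are active.

## 5 Discussion

Under (A1)–(A3), Shapley effects can be estimated at sample sizes where the regression function cannot. The rate is logarithmic, and Theorem 1 shows that it cannot be improved without further assumptions. The hardest inputs carry each relevant bit of information $\kappa$ times. Subclasses such as Gaussian copulas may allow a better exponent.

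Three questions remain. For noninteger $\kappa$, the lower bound proved here has exponent $1/\lfloor\kappa\rfloor$ and does not match the upper bound. I do not know whether a whole vector attaining the $\ell_1$ rate can be computed in polynomial time. Finally, the forests here are fitted by least squares, and no claim is made about the BART posterior. The proof would apply to any bounded fit satisfying the oracle inequality (5) below, even with larger constants.

# Supplementary Material

## A Preliminaries for proofs

**Least squares.** Theorem 11.3 of Györfi et al. (2002) states the following. Suppose that a regression function $m$ is bounded by one and that the conditional variance of the response is at most $\sigma^2$. Let $\hat m$ be the least-squares fit from $n'$ i.i.d. observations over a linear space $\mathcal F$, truncated to $[-1,1]$. For every covariate distribution,
$$\mathbb E\|\hat m-m\|^2\le C\max(\sigma^2,1)\frac{(1+\log n')\dim\mathcal F}{n'}+8\inf_{q\in\mathcal F}\|q-m\|^2, \tag{5}$$
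where $C$ is universal.

**Up and down operators.** Let $\mathbf Z$ have $N$ coordinates and satisfy (2). Let $\mathcal H_l$ be the space of families $\phi=(\phi_P)_{|P|=l}$ in which $\phi_P$ is a function of $\mathbf Z_P$. Its inner product is the average of $\mathbb E\phi_P\psi_P$ over $P$. Define $U:\mathcal H_l\to\mathcal H_{l+1}$ and $D:\mathcal H_{l+1}\to\mathcal H_l$ by
$$(U\phi)_P=\frac1{l+1}\sum_{v\in P}\phi_{P\setminus v},\qquad (D\psi)_P=\frac1{N-l}\sum_{v\notin P}\mathbb E(\psi_{P\cup v}\mid\mathbf Z_P).$$
These are adjoint contractions. On $\mathcal H_l$, define the positive semidefinite operators
$$L_l=l(I-UD),\qquad \tilde L_l=(l+1)(I-DU).$$
They satisfy $L_{l+1}U=U\tilde L_l$. Finally, put $M_l=(M_P)_{|P|=l}$ and $R_l=\|F\|^2-\|M_l\|^2$. The tower property gives $DM_{l+1}=M_l$.

## B Proofs of results in main text

### B.1 Lemmas

Lemma 1 is the comparison of Kaufman and Oppenheim and of Alev and Lau, with its remainder retained. Lemma 2 is a version of the decay estimates credited in Section 1. Both are proved in the form needed here.

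**Lemma 1.** *For $1\le l<N$, one has $(N-l)\tilde L_l=(N-l+1)L_l-J_l$, where $0\preceq J_l\preceq\kappa L_l$.*

**Lemma 2.** *Let $k<m\le N-\kappa$. Let $h\in\mathcal H_m$ and $h_l=D^{m-l}h$, and suppose $h_k=0$. Put $\theta_l=\prod_{i=1}^{l-1}\{1-(\kappa-1)/(N-i)\}$. For $1\le l\le m$,*
$$\frac{\|h_l\|}{l}\le\frac{2(\|h_l\|-\|h_{l-1}\|)}{(k+1)\theta_l}.$$

**Lemma 3.** *For $1\le l\le N$,*
$$\|L_lM_l\|\le\frac{\sqrt2\,\kappa N}{N-l+1}\sqrt{R_{l-1}} .$$

For the next lemma, fix $G$, and write $R[x,y]$ and $e_k[x,y]$ for the averages under $\mu^G_{x,y}$.

**Lemma 4.** *Let $\mathbf Z$ satisfy (2), and let $F$ be a function of $\mathbf Z$ with $R[u,u]\le\nu u$ for all $u\in[0,1]$. Let $S^Z$ be the Shapley effects of $F$ with respect to $\mathbf Z$. For $k\ge1$,*
$$\Big|S^Z(G)-\sum_{i=2}^k\big(R[u_i,u_i]-R[u_{i-1},u_i]\big)\Big|\le C_\kappa\nu k^{-1/\kappa}, \tag{6}$$
$$\sum_{i=2}^k\big(e_k[u_{i-1},u_i]+e_k[u_i,u_i]\big)\le C_\kappa\nu k^{-1/\kappa}. \tag{7}$$

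**Lemma 5.** *Assume (A1), let $F=\mathbb E\{f_0(\mathbf X)\mid\mathbf Z\}$, and let $k\ge1$ be as in Section 3.3. For $\mu$ in a finite family $\mathcal U$,*
$$\hat c(\mu)=\mathbb E_\mu\|M_P\|^2-B(\mu)+\zeta(\mu),$$
*where $B(\mu)$ is nonrandom and, with $C$ depending only on $\sigma_0$,*
$$0\le B(\mu)\le8\,\mathbb E_\mu e_k(P)+Cn^{-1/4}\log n,\qquad \mathbb E\max_{\mathcal U}|\zeta(\mu)|\le Cn^{-1/4}\sqrt{\log(2|\mathcal U|)}.$$

### B.2 Proofs

**Proof of Lemma 1.** Fix $\phi\in\mathcal H_l$. Let $Q$ be a uniform set of size $l-1$, and let $r=N-l+1$. For $v\notin Q$, put $\delta_v=\phi_{Q\cup v}-(D\phi)_Q$, and let
$$\alpha=\mathbb E\sum_v\delta_v^2,\qquad\beta=\mathbb E\Big(\sum_v\delta_v\Big)^2 .$$
Given $Q$ and $\mathbf Z_Q$, each $\delta_v$ is a function of $Z_v$, and their sum has mean zero. Hence (2) gives $0\le\beta\le\kappa\alpha$.

Expanding $\alpha$ gives $\langle\phi,L_l\phi\rangle=l(\|\phi\|^2-\|D\phi\|^2)=l\alpha/r$. Next, $\|\phi\|^2-\|U\phi\|^2$ is the mean empirical variance of the $l+1$ numbers $\phi_{P\setminus v}$, where $|P|=l+1$. Writing this variance through pairwise differences gives
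$$\langle\phi,\tilde L_l\phi\rangle=\frac{l}{2r(r-1)}\,\mathbb E\sum_{v\ne w}(\delta_v-\delta_w)^2=\frac{l(r\alpha-\beta)}{r(r-1)} .$$
Thus the self-adjoint operator $J_l=rL_l-(r-1)\tilde L_l$ has quadratic form $l\beta/r$. This lies between $0$ and $\kappa l\alpha/r$. ∎

**Proof of Lemma 2.** If $h_l=0$, both sides vanish. Otherwise put
$$\Lambda_l=\frac{\langle h_l,L_lh_l\rangle}{\|h_l\|^2}=l\Big(1-\frac{\|h_{l-1}\|^2}{\|h_l\|^2}\Big).$$
At the first index $l_0$ with $h_{l_0}\ne0$, we have $\Lambda_{l_0}=l_0\ge k+1$. For $l_0\le l<m$,
$$\|h_l\|^2=\langle h_{l+1},Uh_l\rangle\le\|h_{l+1}\|\,\|Uh_l\|.$$
Together with Lemma 1, this gives
$$\Lambda_{l+1}\ge(l+1)\Big(1-\frac{\|Uh_l\|^2}{\|h_l\|^2}\Big)=\frac{\langle h_l,\tilde L_lh_l\rangle}{\|h_l\|^2}\ge\Big(1-\frac{\kappa-1}{N-l}\Big)\Lambda_l .$$
The factors lie in $(0,1]$, so $\Lambda_l\ge(k+1)\theta_l$. The claim follows from $\Lambda_l\le2l(1-\|h_{l-1}\|/\|h_l\|)$. ∎

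**Proof of Lemma 3.** Take a unit vector $\phi\in\mathcal H_l$. For $l\le i\le N$, put $\phi_i=U^{i-l}\phi$ and $\gamma_i=\langle\phi_i,L_iM_i\rangle$. Since $L_{i+1}U=U\tilde L_i$ and $DM_{i+1}=M_i$, we have $\gamma_{i+1}=\langle\phi_i,\tilde L_iM_i\rangle$. Lemma 1 gives
$$(N-i)\gamma_{i+1}=(N-i+1)\gamma_i-\langle\phi_i,J_iM_i\rangle .$$
Summing over $i$ yields
$$(N-l+1)\gamma_l=\gamma_N+\sum_{i=l}^{N-1}\langle\phi_i,J_iM_i\rangle .$$
By $0\preceq J_i\preceq\kappa L_i$ and Cauchy–Schwarz,
$$(N-l+1)|\gamma_l|\le\kappa\Big(\sum_{i=l}^N\langle\phi_i,L_i\phi_i\rangle\Big)^{1/2}\Big(\sum_{i=l}^N\langle M_i,L_iM_i\rangle\Big)^{1/2}.$$
The second sum equals $\sum_{i=l}^Ni(R_{i-1}-R_i)\le NR_{l-1}$.

In the first sum, the term $i=l$ is at most $N$. For $i>l$, write $T=DU$. Since $T-T^2\preceq I-T$,
$$\langle\phi_i,L_i\phi_i\rangle=i\langle\phi_{i-1},(T-T^2)\phi_{i-1}\rangle\le N(\|\phi_{i-1}\|^2-\|\phi_i\|^2).$$
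The first sum is therefore at most $2N$. Take the supremum over $\phi$. ∎

**Proof of Theorem 2.** First consider sets of a fixed size $m$, with $k<m\le N-\kappa$. Let $h_P$ be $M_P$ minus its projection onto $\mathcal F_k(P)$. Then $\mathbb E(h_P\mid\mathbf Z_Q)=0$ whenever $Q\subseteq P$ and $|Q|\le k$. Thus $h_l=0$ for $l\le k$, and
$$\|h\|^2=\langle h,M_m\rangle=\sum_{l=1}^m\big(\langle h_l,M_l\rangle-\langle h_{l-1},M_{l-1}\rangle\big)=\sum_{l=1}^m\frac{\langle h_l,L_lM_l\rangle}{l}.$$
By Lemma 2 and telescoping, the right side is at most $2\|h\|\max_l\|L_lM_l\|/\{(k+1)\theta_l\}$. Lemma 3 now gives
$$\binom Nm^{-1}\sum_{|P|=m}e_k(P)\le\frac{8\kappa^2}{(k+1)^2}\max_{1\le l\le m}\frac{N^2R_{l-1}}{(N-l+1)^2\theta_l^2}. \tag{8}$$

To pass to unequal inclusion probabilities, let $O\subseteq[p]$ contain each $v$ independently with probability $a_v$, independently of $(\mathbf Z,F)$. For $N\ge p$, define $Z'_v=Z_v$ if $v\in O$, and $Z'_v=*$ for all other $v\in[N]$, where $*$ is a new symbol.

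The vector $\mathbf Z'$ satisfies (2). Conditioning on $\mathbf Z'_P$ conditions $\mathbf Z$ only on $\mathbf Z_{P\cap O}$. Under this conditional law, with sums over $v\notin P$,
$$\operatorname{Var}\sum_vg_v(Z_v')=\operatorname{Var}\sum_v\mathbb E\{g_v(Z'_v)\mid\mathbf Z\}+\sum_v\mathbb E\operatorname{Var}\{g_v(Z'_v)\mid\mathbf Z\}.$$
The $v$th conditional mean depends only on $Z_v$, and is constant for $v>p$. Applying (2) to the first term bounds the total by $\kappa\sum_v\operatorname{Var}g_v(Z'_v)$.

Moreover, $\mathbb E(F\mid\mathbf Z'_P)=M_{P\cap O}$. For fixed $O$, an order-$k$ forest in $\mathbf Z'_P$ belongs to $\mathcal F_k(P\cap O)$. The quantities associated with $\mathbf Z'$ therefore satisfy
$$R'(P)=\mathbb E_OR(P\cap O),\qquad e_k'(P)\ge\mathbb E_Oe_k(P\cap O).$$

The case $t=0$ is trivial. Otherwise apply (8) to $\mathbf Z'$ with $m=\lfloor tN\rfloor$, and let $N\to\infty$ with $p$ fixed. For a uniform $P$ of size $l$, the law of $P\cap O$ is within $o(1)$ in total variation of the product law with probabilities $(l/N)\mathbf a$. Also $\theta_l=(1-l/N)^{\kappa-1}+o(1)$. Both statements are uniform in $l\le m$, and the theorem follows. ∎

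**Proof of Lemma 4.** For a set $P$, put $g_v=M_{P\cup v}-M_P$, which is zero for $v\in P$. Given $\mathbf Z_P$, each $g_v$ is a centered function of $Z_v$. By (2), $\|\sum g_v\|^2\le\kappa\sum\|g_v\|^2$ for sums over any index set. Since $\sum_v\|g_v\|^2=\langle F-M_P,\sum_vg_v\rangle$, Cauchy–Schwarz gives
$$\sum_v\|g_v\|^2\le\kappa R(P). \tag{9}$$
For distinct $v,w\notin P$, expanding $\|M_{P\cup\{v,w\}}-M_P-g_v-g_w\|^2\ge0$ gives
$$R(P)-R(P\cup v)-R(P\cup w)+R(P\cup\{v,w\})\le2\langle g_v,g_w\rangle. \tag{10}$$

Let $\Phi=\partial_xR[x,y]$. By (1), $S^Z(G)=\int_0^1\Phi(u,u)\,du$. The average of $R(P)$ is multilinear in the omission probabilities. Differentiating it and using (9) and (10), with expectations over $P$, gives
$$0\le x\Phi=\mathbb E\sum_{v\in G}\|g_v\|^2\le\kappa R[x,y],$$
$$x^2\partial_x\Phi\le2\,\mathbb E\sum_{v\ne w\in G}\langle g_v,g_w\rangle\le2\kappa^2R[x,y],$$
$$xy\,\partial_y\Phi\le2\,\mathbb E\Big\langle\sum_{v\in G}g_v,\sum_{w\notin G}g_w\Big\rangle\le2\kappa^2R[x,y].$$
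If $\kappa=1$, all the cross inner products vanish, so both partial derivatives of $\Phi$ are nonpositive.

For $i\ge2$, we have $u_{i-1}\ge u_i/2$, and $R[x,y]\le\nu u_i$ on the square $[u_{i-1},u_i]^2$. Both partial derivatives of $\Phi$ are therefore at most $\rho_i$ there, where $\rho_i=8\kappa^2\nu/u_i$ if $\kappa>1$ and $\rho_i=0$ if $\kappa=1$. Write $s_i=u_i-u_{i-1}$ and $\Phi_i=\Phi(u_i,u_i)\in[0,\kappa\nu]$. Throughout the square,
$$\Phi_i-2\rho_is_i\le\Phi\le\Phi_{i-1}+2\rho_is_i .$$
Since $R[u_i,u_i]-R[u_{i-1},u_i]=\int_{u_{i-1}}^{u_i}\Phi(x,u_i)\,dx$, the left side of (6) is at most
$$\kappa\nu u_1+\sum_{i=2}^ks_i(\Phi_{i-1}-\Phi_i)+4\sum_{i=2}^k\rho_is_i^2 .$$
The $s_i$ are nonincreasing, so summation by parts bounds the first sum by $\kappa\nu u_1$. The second sum vanishes if $\kappa=1$. If $\kappa>1$, the inequality $s_i\le u_i/i$ bounds it by $8\kappa^2\nu u_1\sum_ii^{1/\kappa-2}$, a convergent series. Since $u_1=k^{-1/\kappa}$, this proves (6).

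For (7), first let $\kappa>1$. Take $y=u_i$ and $x\in\{u_{i-1},u_i\}$. If $x=1$, the error is zero. Otherwise apply Theorem 2 with $t=1-x$, with $a_v=1$ on $G$, and with $a_v=(1-y)/(1-x)$ off $G$. For $s\le t$,
$$1-sa_v\le1-s+(y-x)\le2(1-s),$$
because $y-x\le x\le1-s$. By monotonicity, $R(s\mathbf a)\le2\nu(1-s)$. Hence
$$e_k[x,y]\le16\kappa^2\nu k^{-2}u_{i-1}^{1-2\kappa}=16\kappa^2\nu u_1(i-1)^{1/\kappa-2},$$
which is summable.

If $\kappa=1$, the inputs are independent, and $e_k(P)=\sum_{Q\subseteq P,\,|Q|>k}V_Q$ for the ANOVA variances of $F$. Letting $u\downarrow0$ in the hypothesis gives $\sum_Q|Q|V_Q\le\nu$. Thus $e_k[x,y]\le(1-u_{i-1})^k\nu/k\le e^{-(i-1)}\nu/k$, which is also summable. ∎

**Proof of Lemma 5.** Given $P$ and the training observations, a score has mean $\|M_P\|^2-\|\hat m-M_P\|^2$. Put $B(\mu)=\mathbb E\|\hat m-M_P\|^2$. Apply (5) with covariate $\mathbf Z_P$, conditional variance at most $1+\sigma_0^2$, dimension at most $n^{1/4}$, and $n'=\lfloor\sqrt n\rfloor-1$. This bounds $B(\mu)$.

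For fixed $\mu$, the scores are independent and bounded in absolute value by $3+2|\varepsilon|$. Their centered average $\zeta(\mu)$ is therefore sub-Gaussian with variance parameter $Cn^{-1/2}$. The sub-Gaussian maximal inequality gives the last bound, and it needs no independence across $\mu$. ∎

**Proof of Theorem 1, upper bounds.** If $k=0$, then $\epsilon_n$ is bounded below, and the zero vector has error at most one in both norms. Suppose $k\ge1$. Then $k\asymp\log n/\log p$, $k\le\log n\le\sqrt p$, and $p\le n^{1/4}$.

Take $F=\mathbb E\{f_0(\mathbf X)\mid\mathbf Z\}$. By (A3) and Pythagoras, binning lowers each cost by an amount in $[0,p^{-2}]$. Hence $|S_j-S_j^Z|\le p^{-2}$.

*(a)* Let $P$ contain each index with probability $t=1-u$. Theorem 2, with $a_j=0$ and all other $a_v=1$, gives
$$\mathbb E_te_k(P\setminus j)\le\min\{1,\,8\kappa^2k^{-2}u^{-2\kappa}\}.$$
The same bound holds for $P\cup j$. To see this, condition on $Z_j=z$, which preserves (2), and apply Theorem 2 with order $k-1$. Multiply the approximants by $1\{Z_j=z\}$ and sum over $z$ to obtain an element of $\mathcal F_k(P\cup j)$.

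The integral of this bound over $u\in[0,1]$ is at most $2(\sqrt8\kappa/k)^{1/\kappa}\le6k^{-1/\kappa}$. By (1), (3), and Lemma 5,
$$\mathbb E\max_j|\hat S_j-S_j|\le48k^{-1/\kappa}+Cn^{-1/4}\log n+p^{-2}.$$
The last two terms are $O(1/k)$, which proves the upper bound.

*(b)* We have $R([p])=0$ and $R(P)\le\mathbb E\operatorname{Var}(f_0\mid\mathbf X_P)+p^{-2}$. Since some index is omitted with probability at most $pu$, (A4) gives $R[u,u]\le2\nu u$.

Apply Lemma 4 with $2\nu$, and Lemma 5 to the at most $2k\cdot2^p$ distributions in (4). Using $\|M_P\|^2=\|F\|^2-R(P)$, we obtain
$$\mathbb E\max_G|\hat S(G)-S(G)|\le C\big\{\nu k^{-1/\kappa}+kn^{-1/4}(\log n+\sqrt p)\big\}+p^{-1}\le C'\nu\epsilon_n .$$
The vector $S$ is feasible in the program defining $\tilde S$. Splitting the indices by the sign of $\tilde S_j-S_j$ gives
$$\|\tilde S-S\|_1\le2\max_G|\tilde S(G)-S(G)|\le4\max_G|\hat S(G)-S(G)| .$$
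Also $\|\tilde S-S\|_1\le2$, which completes the bound. ∎

**Proof of Theorem 1, lower bounds.** The argument is Le Cam's method with two priors.

*The inputs.* Put $q=\lfloor(p-1)/(2\kappa)\rfloor$. Take independent uniform signs $W_0$, $\mathbf W=(W_1,\dots,W_q)$, and $\mathbf W'=(W'_1,\dots,W'_q)$. Assign $W_0$ to input 1, and assign each other sign to its own block of $\kappa$ inputs. Given the signs, the inputs are independent. An input is uniform on $[1/2,1]$ if its sign is positive, on $[0,1/2)$ if its sign is negative, and on $[0,1]$ if it has none.

This fixed distribution satisfies (A2) by Proposition 1. Since $b$ is even, every function of the signs satisfies (A3) with zero error.

*The priors.* Put $r=\lceil12\log n/\log p\rceil$ and $K=\binom qr$. For $p\ge p_0(\kappa)$, we have $q/r\ge p^{1/3}$, so $K\ge(q/r)^r\ge n^4$. With independent standard normal coefficients $\xi_Q$, define
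$$\Gamma(\mathbf w)=K^{-1/2}\sum_{|Q|=r}\xi_Q\prod_{i\in Q}w_i ,$$
and let $\psi$ be $\Gamma$ truncated to $[-1,1]$. For fixed $0<\lambda\le1$, consider the three random regression functions
$$\lambda\psi(\mathbf W),\qquad\lambda W_0\psi(\mathbf W),\qquad\lambda\psi(\mathbf W').$$

For each of them, given the design, the $n$ function values before truncation and scaling have law $N(0,\Sigma)$. Here $\Sigma_{ii}=1$, and orthogonality of the monomials gives $\mathbb E\Sigma_{ii'}^2=1/K$ for $i\ne i'$.

The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2\|\Sigma-I\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Averaging over the design puts each of the three data laws within $2n/\sqrt K$ of a common law. Any two are therefore within $4/n$.

*The signal.* Let $\hat\psi(Q)$ be the Fourier coefficients of $\psi$, and put $\omega=\sum_{|Q|=r}\hat\psi(Q)^2\le1$. Gaussian integration by parts gives
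$$\mathbb E\{\xi_Q\hat\psi(Q)\}=K^{-1/2}\Pr\{|N(0,1)|\le1\}>0.68\,K^{-1/2}.$$
By Cauchy–Schwarz, $\mathbb E\omega>0.46$, and hence $\Pr(\omega\ge0.1)\ge0.4$. By Chebyshev's inequality, the event $E=\{K^{-1}\sum_Q\xi_Q^2\le2\}$ fails with probability at most $2/K$.

*The testing step.* Choose two of the priors as null and alternative, and suppose that both give members of the class on $E$. Suppose that a functional $\vartheta$ vanishes under the null, and is at least $\Delta$ under the alternative when $\omega\ge0.1$. Every estimator satisfies
$$\Pr\nolimits_0(\hat\vartheta\ge\Delta/2)+\Pr\nolimits_1(\hat\vartheta<\Delta/2)\ge1-4/n .$$
Intersect both events with $E$, and the second also with $\{\omega\ge0.1\}$. The sum remains at least $0.4-4/n-4/K\ge0.2$ for $n\ge40$. On either remaining event the error is at least $\Delta/2$. The maximal risk is thus at least $\Delta/20$.

*(a)* Take $\lambda=1$, the null $\psi(\mathbf W)$, and the alternative $W_0\psi(\mathbf W)$. Under the null, $S_1=0$. If inputs are omitted with probability $u$, each $W_i$ is revealed with probability $1-u^\kappa$. Under the alternative, (1) therefore gives
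$$S_1=\sum_Q\hat\psi(Q)^2\int_0^1(1-u^\kappa)^{|Q|}du\ge\omega\int_0^{r^{-1/\kappa}}(1-ru^\kappa)\,du\ge\frac{\omega}{2}\,r^{-1/\kappa}.$$
The testing step applies with $\Delta=r^{-1/\kappa}/20\asymp\epsilon_n$.

*(b)* Take $\lambda^2=\min\{1,\nu(2r)^{-1/\kappa}\}$, the null $\lambda\psi(\mathbf W')$, and the alternative $\lambda\psi(\mathbf W)$. Truncation cannot increase a conditional variance. On $E$, the left side of (A4) is therefore at most
$$\lambda^2\min\big[1,\,2\{1-(1-u^\kappa)^r\}\big]\le\lambda^2\min(1,2ru^\kappa)\le\lambda^2(2r)^{1/\kappa}u\le\nu u .$$
Let $G$ be the set of inputs carrying $\mathbf W$. Then $S(G)=0$ under the null, and $S(G)=\operatorname{Var}f_0\ge\lambda^2\omega$ under the alternative. The $\ell_1$ error dominates the error in $S(G)$. The testing step with $\Delta=\lambda^2/10$ proves the bound.

*(c)* Use the priors of (a) with blocks of size one, so that $\pi$ is uniform. Then $T_1=0$ under the null, and $T_1=\|\psi\|^2\ge\omega$ under the alternative. The risk for $T_1$ is at least $1/200$. Finally, $\sqrt{T_1(f)}$ is 1-Lipschitz in $L^2(\pi)$. Any estimator $\hat f$ thus gives the estimator $\min\{1,T_1(\hat f)\}$, with error at most $2\|\hat f-f_0\|$. The bound for $f_0$ follows. ∎

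**Proof of Proposition 1.** In the first case, the blocks remain independent after conditioning on $\mathbf Z_P$. Apply Cauchy–Schwarz within each block.

The other two cases use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). After a monotone change of coordinates and conditioning on $\mathbf Z_P$, the law of $\mathbf X$ is proportional to
$$\exp(x^\top Jx/2)\prod_v\tau_v(dx_v),\qquad 0\preceq J\preceq(1-1/\kappa)I,$$
where every exponential tilt of $\tau_v$ has variance at most one. For signs, add a multiple of $I$ to $J$. For the copula, scale the precision matrix to have spectrum in $[1/\kappa,1]$, let $J$ be $I$ minus that matrix, and let $\tau_v$ be a standard normal law restricted to an interval.

Let $\mathbf H$ be $J^{1/2}\mathbf X$ plus an independent standard normal vector. Given $\mathbf H$, the inputs are independent with variances at most one. The negative log-density of $\mathbf H$ has Hessian
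$$I-J^{1/2}\operatorname{Cov}(\mathbf X\mid\mathbf H)J^{1/2}\succeq I/\kappa .$$
The inequality of Brascamp and Lieb (1976) then gives $\operatorname{Var}\varphi(\mathbf H)\le\kappa\,\mathbb E|\nabla\varphi(\mathbf H)|^2$ for smooth $\varphi$.

Take $g=\sum_vg_v(Z_v)$ and $\varphi=\mathbb E(g\mid\mathbf H)$. Then $\nabla\varphi=J^{1/2}\operatorname{Cov}(\mathbf X,g\mid\mathbf H)$, so $|\nabla\varphi|^2\le(1-1/\kappa)\operatorname{Var}(g\mid\mathbf H)$. By the law of total variance,
$$\operatorname{Var}g\le\kappa\,\mathbb E\operatorname{Var}(g\mid\mathbf H)=\kappa\sum_v\mathbb E\operatorname{Var}(g_v\mid\mathbf H)\le\kappa\sum_v\operatorname{Var}g_v .\qquad∎$$

**Proof of Proposition 2.** Let $F=\mathbb E(f_0\mid\mathbf Z)$ and $\delta=p^{-2}/6$. Under $\bar\pi$, the vector $\mathbf Z$ has the same law as under $\pi$, and the positions within the bins are independent of it. Hence $\mathbb E_{\bar\pi}\{(F-M_P)\chi(\mathbf X_P)\}=0$ for every $|\chi|\le1$. Since $|F-M_P|\le2$, it follows that $\mathbb E_\pi\{(f_0-M_P)\chi(\mathbf X_P)\}\le3\delta$.

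Take $\chi$ to be the sign of $\mathbb E(f_0\mid\mathbf X_P)-M_P$. This difference then has $L^1$ norm at most $3\delta$. It is bounded by two, so its squared $L^2$ norm is at most $6\delta=p^{-2}$. ∎
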